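# GRAPHIC MATRICES, NETWORK MATRICES AND TWO-COLOURED TREES

Claude

*Autonomous unpublished manuscript*

**Abstract**

Conforti, Galluccio and Proietti proved that the incidence matrix of a family of paths in a tree is a network matrix exactly when, at each junction of the tree, the graph of pairs of edges used by a common path is bipartite. We give a short proof of this theorem. For necessity we contract arcs of a tree and two-colour the result; for sufficiency we split the nodes of a tree and two-colour the result. The proof needs no linear algebra, no total unimodularity and no inductive gluing of orientations. We also recover their corollary that such a matrix is a network matrix exactly when it is balanced.

## 1. Introduction

A communication network shaped as a tree is disconnected by the failure of any one link. A basic design question is how to remove this weakness at the least cost. Formally, one is given a tree $T$ and a weighted graph $G$ on the same nodes, and looks for a cheapest set of edges of $G$ whose addition makes $T$ 2-edge-connected. Eswaran and Tarjan [5] began the study of such *augmentation problems*, and this one is NP-hard [7].

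The problem can be written as a set covering program. Its matrix has one column for each edge of $G$, recording the path of $T$ between the endnodes of that edge. Such matrices are called *graphic* in [3] and *edge-path-tree* matrices elsewhere; see [1] for their integrality properties and [6] for a recent account of the associated integer programs. When the matrix is a network matrix it is totally unimodular, and linear programming solves the problem [11].

Conforti, Galluccio and Proietti [3, Theorem 5.1] (see also [4]) characterized the graphic matrices that are network matrices: a certain graph $G_v$ must be bipartite at every junction $v$ of $T$. For necessity, they find a submatrix of determinant $\pm2$ and use the total unimodularity of network matrices. This in turn is derived from that of node-arc incidence matrices through a matrix factorization. For sufficiency, they use induction on the number of junctions. After treating the case of one junction, they divide the instance in two, orient the parts, and make the two orientations agree. Later, Böcker and Damaschke [2] characterized, by forbidden cycles of a certain kind, the families of paths that become directed under a single orientation of a given tree.

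In this paper we obtain both directions from the fact that a tree is bipartite. For necessity, the bipartition of $G_v$ is read directly from a contracted tree, so that odd cycles and determinants do not appear. For sufficiency, we build the bipartitions of all the graphs $G_v$ into one larger tree and direct its original edges from black to white. The local bipartitions are chosen independently, and no step is needed to make them agree, as it is in the induction or in a node-by-node construction from a root.

Both devices have earlier sources. Colouring arcs by their tails is a known way to verify Ghouila-Houri's criterion [8] for network matrices. Node splitting is the standard correspondence between digraphs and bipartite graphs with a perfect matching (see, e.g., [9]). The principle that local choices of "in" and "out" can always be made consistent on a tree is also familiar, as a case of Harary's balance theorem for signed graphs [10, 12]. None of these results is assumed in the proof of the theorem. Our contribution is the short proof that the two devices give together, which we have not seen elsewhere. The comparison above is with [3]; we were not able to examine the proofs in [1, 2, 4].

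Section 2 fixes the terminology. Section 3 proves the theorem and its corollary on balanced matrices. Section 4 adds a remark on total unimodularity.

## 2. Basic definitions

All graphs are finite. A *two-colouring* of a graph makes each node black or white so that adjacent nodes differ, and a graph is *bipartite* if it has one. A colour class may be empty. Every tree has a two-colouring: the distances from a fixed node to the two ends of an edge differ by one, so we may colour by the parity of the distance.

A *directed tree* is any orientation of a tree. A path in it is *directed* if, at each inner node, one of its two arcs enters and the other leaves. To *contract* an arc is to delete it and identify its ends. Contraction turns a directed tree into a directed tree. A directed path remains a directed path, and merely loses the contracted arc if it contained it.

Let $T=(V,E)$ be a tree and let $G=(V,F)$ be a graph with $E\cap F=\emptyset$; parallel edges are allowed. For $f\in F$, let $P_f$ be the path of $T$ joining the endnodes of $f$. The *graphic matrix* of $(G,T)$ is the $E\times F$ matrix $M$ with $m_{ef}=1$ if $e$ lies on $P_f$, and $m_{ef}=0$ otherwise.

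A *network matrix* is given by a directed tree $\vec S$, whose arcs index the rows, and a digraph on the same nodes, whose arcs index the columns. The entry in row $e$ and column $xy$ is $+1$, $-1$ or $0$ according as the path of $\vec S$ from $x$ to $y$ uses $e$ forwards, uses it backwards, or avoids it. Since $M$ has no negative entry, the definition says that $M$ is a network matrix exactly when

$$
\begin{array}{l}\text{there is a directed tree } \vec S \text{ with arc set } E \text{ in which,}\\ \text{for each } f\in F, \text{ the edges of } P_f \text{ form a directed path.}\end{array}\tag{1}
$$

The tree $\vec S$ need not be an orientation of $T$, and the edges of $P_f$ may occur in it in a different order.

Finally, a $(0,1)$-matrix is *balanced* if every square submatrix with exactly two ones in each row and each column has even order.

## 3. Graphic matrices and network matrices

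For $v\in V$, let $\delta_T(v)$ be the set of edges of $T$ at $v$. Let $G_v$ be the graph with node set $\delta_T(v)$ in which two distinct elements are adjacent when some path $P_f$ contains both. The node $v$ is a *junction* if $|\delta_T(v)|\ge3$. At any other node, $G_v$ has at most two nodes and is automatically bipartite.

**Theorem 3.1** (Conforti, Galluccio and Proietti [3])**.** *The graphic matrix $M$ of $(G,T)$ is a network matrix if and only if $G_v$ is bipartite at each junction $v$ of $T$.*

*Proof.* (Necessity) Take $\vec S$ as in (1) and fix $v$. Contract all arcs of $\vec S$ outside $\delta_T(v)$, two-colour the resulting tree, and give each remaining arc the colour of its tail.

Let $e,e'$ be adjacent in $G_v$, say both on $P_f$. They are the only edges of $P_f$ in $\delta_T(v)$, so after the contraction they form a directed path of length two. Their tails are therefore adjacent, and $e,e'$ have different colours. Thus $G_v$ is bipartite.

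(Sufficiency) Choose a two-colouring of each $G_v$. Split each node $v$ of $T$ into two nodes $v',v''$ joined by a new edge, attaching the edges in one colour class of $G_v$ to $v'$ and those in the other to $v''$. A split preserves connectivity and adds one node and one edge, so the result is a tree. Two-colour this tree and direct each edge of $E$ from its black end to its white end. This defines an orientation $\vec T$ of $T$.

Two edges of $P_f$ that meet at $v$ are adjacent in $G_v$, so one is attached to $v'$ and the other to $v''$. Since $v'$ and $v''$ have different colours, one of these edges enters $v$ in $\vec T$ and the other leaves it. Thus every $P_f$ is directed, and (1) holds with $\vec S=\vec T$. ∎

Orienting each $f\in F$ from the first to the last node of $P_f$ gives what [3] calls a *good orientation* of $(G,T)$. Hence the proof also shows that if some directed tree represents $M$ as a network matrix, then an orientation of $T$ itself does.

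We next recover Corollary 5.2 of [3]. The odd submatrix in the second half of the proof is the one used there.

**Corollary 3.2.** *A graphic matrix is a network matrix if and only if it is balanced.*

*Proof.* Suppose that the graphic matrix $M$ satisfies (1), and let $B$ be a submatrix of order $k$ with two ones in each row and each column. Contract the arcs of $\vec S$ that are not rows of $B$, and colour the remaining arcs by their tails as above. Each column of $B$ is now a directed path of length two, so it has exactly one 1 in a black row. Counting the ones in black rows shows that $k$ is twice the number of black rows. Hence $M$ is balanced.

If $M$ is not a network matrix, then by Theorem 3.1 some $G_v$ has an odd cycle $e_1,\dots,e_k$. Taking indices modulo $k$, choose $f_i\in F$ whose path contains $e_i$ and $e_{i+1}$. That path contains no other edge of $\delta_T(v)$. So the $f_i$ are distinct, and the submatrix with rows $e_1,\dots,e_k$ and columns $f_1,\dots,f_k$ has two ones in each row and each column. Hence $M$ is not balanced. ∎

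## 4. Further extensions

The application to augmentation uses *total unimodularity*, the property that every square submatrix has determinant $0$ or $\pm1$. Section 3 does not depend on this notion, but the same colouring recovers the known fact that, for graphic matrices, it is equivalent to the conditions above.

Ghouila-Houri's criterion [8] (see [11, Theorem 19.3]) states that a $(0,\pm1)$-matrix is totally unimodular if and only if every set $R$ of rows can be divided into two parts whose sums differ by at most one in each column.

If $M$ satisfies (1), contract the arcs of $\vec S$ outside $R$ and colour the others by their tails. The colours alternate along each directed path, so they give the required division of $R$. Conversely, if $M$ is totally unimodular, apply the criterion to $R=\delta_T(v)$. A column with two ones in these rows must have one in each part, so the division is a two-colouring of $G_v$. By Theorem 3.1, $M$ is a network matrix.
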